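# Size independent generalization bounds for stable recurrent networks: the optimal rate and a phase transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recurrent network is commonly called stable if its recurrent matrix has spectral norm at most $\rho<1$. Known generalization bounds for such networks depend on the width, or on norms that can grow with it. We show that for tanh networks, spectral norms alone give a PAC bound that is independent of the width, the input dimension and the sequence length. The rate, however, is not always $N^{-1/2}$ in the sample size $N$. If every input vector has norm at most $R$, the optimal rate is $N^{-1/p}$, where
$$p=(1+o(1))\max\Big\{2,\ \frac{2\log R}{\operatorname{arccosh}(1/\rho)}\Big\}\qquad\text{as }R\to\infty .$$
We have $p=2$ when $\rho R$ is small and $p>2$ when it is large. For fixed $R$ and $\rho\to1$, we have $p=(1-\rho)^{-1/2+o(1)}$. The lower bounds hold for every learning algorithm.

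## 1 Introduction

Models for long sequences are often required to forget their distant past. For recurrent neural networks (RNNs), the standard way to ensure this is to keep the spectral norm of the recurrent matrix below one (Jaeger, 2001; Miller & Hardt, 2019). This removes the sequence length from generalization bounds, up to logarithms, but the bounds still grow with the number of neurons (Chen et al., 2020).

Whether the width is needed depends on the activation. A stable linear recurrence is a linear predictor, and it generalizes at the rate $N^{-1/2}$ at any width. For ReLU, spectral norms give no width independent bound, even with one hidden layer (Vardi et al., 2022). Vardi et al. also showed that spectral norms do suffice for one hidden layer with a very smooth activation, and they asked what bounds to expect for deeper networks. We study the recurrent case of their question, where the depth is unbounded and a new input arrives at every layer:

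> *Does stability alone make a tanh RNN of arbitrary size learnable, and at what rate?*

Our contributions are the following.

**A size independent PAC bound.** For every $\rho<1$ and every input norm $R$, the generalization gap decays polynomially in $N$, uniformly over widths, input dimensions and lengths. Only spectral norms are constrained.

**A contraction inequality for sensitivities.** We enclose all possible gradients of the output with respect to a past state in one ellipsoid. We then bound the growth of its Schatten norm in one time step. The inequality loses no factor depending on the dimension or the sample size, so it can be iterated indefinitely.

**Matching lower bounds.** Stability does not imply the rate $N^{-1/2}$. We determine the optimal exponent to leading order as $R\to\infty$. We also locate, up to a constant factor in $\rho R$, the point where it starts to exceed 2.

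**Outline of the paper.** Section 2 reviews earlier work, and Section 3 states the result informally. Section 4 fixes the setting. Section 5 contains the main lemmas, the theorem and a sketch of its proof, and Section 6 evaluates the bounds in one example. Complete proofs are in the Appendix.

## 2 Related work

**PAC bounds for RNNs.** The VC dimension of sigmoidal RNNs grows with both the number of weights and the length (Koiran & Sontag, 1998). Internal noise makes the dependence of the sample complexity on the length logarithmic (Fathollah Pour & Ashtiani, 2023). Under spectral norm constraints, Zhang et al. (2018) and Chen et al. (2020) give bounds that are polynomial in the width $d$. In the stable case the latter bound is $\tilde O(d/\sqrt N)$, and it is the closest earlier result for our model class. Tu et al. (2020) and Gonon et al. (2020) use matrix norms that the spectral norm does not control uniformly in $d$.

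**Size independent bounds for feedforward networks.** The bounds of Bartlett et al. (2017), Golowich et al. (2018), Daniely & Granot (2019), Magen & Shamir (2023) and the recent preprint arXiv:2612.08890 all need a Frobenius or similar constraint on at least one layer. Vardi et al. (2022) use only spectral norms. For fully connected networks, they cover deep networks with power activations, and one hidden layer when the Taylor series of the activation converges on the range of the preactivations. For tanh this requires $R<\pi/2$.

**Techniques used here.** We use the truncation of stable RNNs (Miller & Hardt, 2019), layerwise covering (Bartlett et al., 2017), and the perceptron cover of linear classes (Zhang, 2002). Compressing a network according to its sensitivity to perturbations is due to Arora et al. (2018). Invariant ellipsoids with diagonal multipliers are standard in control (Boyd et al., 1994), and conjugating by a weight to obtain decay goes back to Combes & Thomas (1973).

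Like Vardi et al. (2022), our lower bounds use the fact that an activation can align orthogonal sign vectors. Our two constructions borrow from quantum walks (Szegedy, 2004) and from the dragging of a vector by slowly turning projections (Aharonov & Vardi, 1980).

## 3 Informal statement of the result

**Learning problem.** We observe $N$ independent pairs $(x^i,y^i)$ from a distribution $\mathcal D$. Each $x^i$ is a sequence of $T$ vectors, and each $y^i$ is a bounded real label. The true and empirical losses of a model $f$ are
$$\mathcal L(f)=\mathbb E_{(x,y)\sim\mathcal D}|f(x)-y|,\qquad \mathcal L_{emp}(f)=\frac1N\sum_{i=1}^N|f(x^i)-y^i|.$$

**Model class.** A tanh RNN computes
$$h_0=0,\qquad z_t=Wh_{t-1}+Ux_t,\qquad h_t=\tanh z_t,\qquad f(x)=\langle v,h_T\rangle. \tag{1}$$

**Theorem 3.1 (Informal theorem).** *Consider all networks (1), of any size, with $\|W\|\le\rho<1$ and $\|U\|,\|v\|\le1$, on inputs with $\|x_t\|\le R$. With high probability, all of them satisfy*
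$$\mathcal L(f)-\mathcal L_{emp}(f)\le\tilde O(N^{-1/p}),\qquad p\approx\max\Big\{2,\frac{2\log R}{\operatorname{arccosh}(1/\rho)}\Big\}.$$
*To leading order as $R\to\infty$, no learning algorithm has an excess loss with a better exponent.*

The exponent balances two effects. An input of norm $R$ can saturate about $R^2$ neurons, and this lets it choose which of about $R^2$ signals is passed on. Each such choice attenuates the signal, at best by the factor $e^{-\operatorname{arccosh}(1/\rho)}$. After $L$ choices, the network has read one entry of an arbitrary table of size about $R^{2L}$, with margin about $e^{-L\operatorname{arccosh}(1/\rho)}$.

## 4 Formal problem setup

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\mathbb B$ for the Euclidean unit ball. The Schatten norm $\|A\|_{S_p}$ is the $\ell_p$ norm of the singular values of $A$. The order $\preceq$ is the positive semidefinite order. Scalar functions act on vectors coordinatewise, and $D(g)=\operatorname{diag}(\tanh' g)$. Logarithms are natural. The letter $C$ denotes universal constants.

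### 4.1 Assumptions

**Assumption 4.1.** Fix $0<\rho<1$ and $R\ge1$, and put $S=R/(1-\rho)$.

1. **Stability.** $\|W\|\le\rho$.
2. **Bounded encoder and decoder.** $\|U\|\le1$ and $\|v\|\le1$.
3. **Bounded data.** $\|x_t\|\le R$ for all $t$, and $|y|\le S$.

The second item is a normalization. A bias can be included through a constant input coordinate. By induction, $\|h_t\|\le\|z_t\|\le S$ for all $t$.

### 4.2 Size independent rates

For an input dimension $d_{in}$ and a length $T$, let $\mathcal F$ be the class of all networks (1), of all widths, that satisfy Assumption 4.1. With independent uniform signs $\sigma_i$, define
$$\mathfrak R_N=\sup_{d_{in},T}\ \sup_{x^1,\dots,x^N}\ \mathbb E_\sigma\sup_{f\in\mathcal F}\frac1N\sum_{i=1}^N\sigma_if(x^i),$$
$$\mathcal E_N=\sup_{d_{in},T}\ \inf_{\hat f}\ \sup_{\mathcal D}\ \Big(\mathbb E\,\mathcal L(\hat f)-\inf_{f\in\mathcal F}\mathcal L(f)\Big).$$
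Here $\hat f$ ranges over all learning algorithms that use $N$ samples. Their output need not lie in $\mathcal F$. The *sample complexity exponent* is
$$p_*=\inf\{p>0:\ \mathcal E_N=O(N^{-1/p})\}.$$
Throughout, we write
$$\kappa=\operatorname{arccosh}(1/\rho),\qquad K=\lceil S^2\rceil .$$
Since $\tanh\kappa=\sqrt{1-\rho^2}$ and $e^\kappa\le2\cosh\kappa$, we have
$$\sqrt{1-\rho}\le\kappa\le\log(2/\rho). \tag{2}$$

## 5 Main results

The upper bound has two parts. We first reduce the complexity of the class to the number of neurons that can affect the output. We then count these neurons.

**Definition 5.1 (Gates and influences).** For a network of width $d$, the set of *gates* is
$$\mathcal G=\Big\{I-\operatorname{diag}(e):\ e\in[0,1]^d,\ \textstyle\sum_je_j\le K\Big\}.$$
Let $\mathcal A_0=\{v\}$ and $\mathcal A_{s+1}=\{W^\top Da: D\in\mathcal G,\ a\in\mathcal A_s\}$. The *influence* of neuron $j$ at lag $s$ is
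$$u_{s,j}=\sup_{a\in\mathcal A_s}|a_j|.$$

The set $\mathcal A_s$ contains the gradient of the output with respect to $h_{T-s}$, for every admissible input.

**Lemma 5.2 (Influences control complexity).** *Let $p\ge2$, $H\ge1$ and $N\ge2$. Consider the networks in $\mathcal F$ with $\sum_ju_{s,j}^p\le H$ for every $s$. On any $N$ admissible inputs, their Rademacher complexity is at most*
$$C\,\frac{R^3\log^4N}{(1-\rho)^{11/2}}\Big(\frac HN\Big)^{1/p}.$$

The sum $\sum_j u_{s,j}^p$ can grow under a rotation. We therefore track a larger quantity which cannot.

**Definition 5.3 (Schatten radius).** For a bounded set $\mathcal A\subset\mathbb R^d$, let
$$\operatorname{rad}_p(\mathcal A)=\inf\{\|A\|_{S_p}:\ A\in\mathbb R^{d\times d},\ \mathcal A\subseteq A\mathbb B\}.$$

**Lemma 5.4 (Contraction lemma).** *Let $p\ge2$ and $\theta>0$, and define $b>0$ by $\cosh^2b=1+K/\theta$. Every bounded $\mathcal A\subset\mathbb R^d$ satisfies:*

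1. $\sum_j\sup_{a\in\mathcal A}|a_j|^p\le\operatorname{rad}_p(\mathcal A)^p$;
2. $\operatorname{rad}_p(W^\top\mathcal A)\le\|W\|\operatorname{rad}_p(\mathcal A)$;
3. $\operatorname{rad}_p(\{Da:D\in\mathcal G,a\in\mathcal A\})\le(1+\theta)^{1/p}\cosh(2b/p)\operatorname{rad}_p(\mathcal A)$.

The lower bounds are built from subnetworks that pass on one of several signals.

**Definition 5.5 (Selector).** A *selector* with $m$ inputs and gain $G$ consists of

- matrices $B_0,\dots,B_\ell$ of norm at most 1, where $\ell\ge1$, $B_0$ has $m$ columns and $B_\ell$ has one row;
- vectors $g^i_t$ of norm at most $R/2$, for $1\le i\le m$ and $1\le t\le\ell$,

such that for every $i$,
$$\rho^\ell\,B_\ell D(g^i_\ell)B_{\ell-1}\cdots B_1D(g^i_1)B_0\,e_i\ \ge\ G .$$

**Lemma 5.6 (Composition of selectors).** *Suppose there is a selector with $m\ge2$ inputs and gain $G\in(0,1)$. Then there is $c>0$ such that*
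$$\mathcal E_N\ge c\,N^{-\log(1/G)/\log m}\qquad\text{for all }N.$$
*This holds even if the labels are generated without noise by a network in $\mathcal F$.*

**Lemma 5.7 (Two selectors).**

*(a) Let $1\le s\le\ell$ be integers, and put $q=(1+\sqrt{1-\rho^2})/2$,*
$$Q_\ell=\frac{R^2}{4\ell\log^2(8\ell)},\qquad P_{\ell,s}=\binom{2\ell}{\ell+s}q^{\ell+s}(1-q)^{\ell-s}.$$
*If $Q_\ell>1$, there is a selector with at least $Q_\ell^s$ inputs and gain $\frac12P_{\ell,s}e^{-\kappa s}$.*

*(b) There is a universal $C_0\ge1$ such that, for every integer $\ell>C_0$, there is a selector with 3 inputs and gain $\rho^\ell(1-C_0/\ell)$.*

**Theorem 5.8 (Main).** *Let Assumption 4.1 hold, and put $\Lambda=\log(eR)/(1-\rho)$. For a suitable universal constant $c_0>0$, define*
$$p_+=\max\Big\{2,\ \frac{2\log R+\log\big(66/(1-\rho)^3\big)}{\kappa}\Big\},$$
$$p_-=\max\Big\{2,\ \frac{2\log R-4\log(10\Lambda)}{\kappa},\ \frac{\log(R^2/18)}{\log(16/\rho)},\ \frac{c_0}{\sqrt{1-\rho}}\Big\}.$$
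*There is $c(\rho,R)>0$ such that for all $N\ge2$,*
$$c(\rho,R)\,N^{-1/p_-}\ \le\ \mathcal E_N\ \le\ 2\mathfrak R_N\ \le\ C\,\frac{R^3\log^4N}{(1-\rho)^{11/2}}\,N^{-1/p_+}.$$
*Moreover, for every $\mathcal D$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\forall f\in\mathcal F:\quad\mathcal L(f)-\mathcal L_{emp}(f)\le2\mathfrak R_N+2S\sqrt{2\log(2/\delta)/N}.$$

**Corollary 5.9.**

1. *If $\rho R\le1/6$, then $p_*=2$. If $\rho R\ge70$, then $p_*>2$.*
2. *As $R\to\infty$, $p_*=(1+o(1))\max\{2,\,2\log R/\kappa\}$, uniformly over $\rho$ bounded away from 1.*
3. *For fixed $R$, $p_*=(1-\rho)^{-1/2+o(1)}$ as $\rho\to1$.*

*Sketch of the proof.* By Lemma 5.4, one time step multiplies $\operatorname{rad}_p(\mathcal A_s)$ by at most $\rho(1+\theta)^{1/p}\cosh(2b/p)$, where $b\approx\log R$. For $p=p_+$ and $\theta=1-\rho$ this factor is at most 1, so Lemma 5.2 applies with $H=1$. For the lower bound, we choose $s$ in Lemma 5.7(a) so that $P_{\ell,s}$ is the largest binomial probability. Each choice among about $R^2$ signals then costs essentially $e^{-\kappa}$, and Lemma 5.6 gives the matching exponent. Appendix B has the details. ∎

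**Discussion and interpretation.** For a linear recurrence, the degree of stability affects only the constant in front of $N^{-1/2}$. For tanh it affects the exponent, and so does the scale of the inputs.

The exponent grows only like the square root of the memory length $1/(1-\rho)$. This comes from the monotonicity of the activation. The gates are averages of orthogonal projections, and a small change of metric increases the norm of such a projection only to second order.

Three extensions follow directly.

- The upper bound holds for any absolutely continuous activation $\varphi$ with $\varphi(0)=0$ and $0\le1-\varphi'(z)\le\min\{1,z^2\}$, since its proof uses nothing else. This includes arctan and the saturated linear function.
- It also holds for outputs averaged over time, by convexity, and for equilibrium models $h=\tanh(Wh+Ux)$, by letting $T\to\infty$.
- At width $d$, Lemma 5.2 applies with $p=2$ and $H=d$. For fixed $\rho$ and $R$, this improves $\tilde O(d/\sqrt N)$ to $\tilde O(\sqrt{d/N})$.

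## 6 Numerical example

Let $\rho=1/2$ and $R=1000$, so that $\kappa\approx1.317$. Theorem 5.8 gives $p_*\le15.3$. Lemma 5.7(a) with $\ell=s=4$, together with Lemma 5.6, gives $p_*\ge5.2$. These networks at least halve every perturbation of the state at each step, and yet no algorithm learns them at the size independent rate $N^{-1/5}$. The leading-order formula gives $10.5$, so the lower-order terms in our bounds are still substantial at this scale.

## 7 Conclusions

Spectral stability makes tanh RNNs learnable at a polynomial rate, whatever their width, input dimension and length. We determined the optimal exponent to leading order for large inputs, and up to a logarithmic factor as $\rho\to1$.

We have not found its exact value at every fixed $(\rho,R)$, nor the exact location of the transition. We did not optimize the prefactor or the logarithms. The lower bounds use an input dimension proportional to $N$, so faster rates may hold when the input dimension is fixed. Gated architectures also remain to be studied.

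## References

- Aharonov, Y., Vardi, M. Meaning of an individual "Feynman path". *Phys. Rev. D*, 1980.
- Arora, S., Ge, R., Neyshabur, B., Zhang, Y. Stronger generalization bounds for deep nets via a compression approach. *ICML*, 2018.
- Bartlett, P., Foster, D., Telgarsky, M. Spectrally-normalized margin bounds for neural networks. *NeurIPS*, 2017.
- Bhatia, R. *Matrix Analysis*. Springer, 1997.
- Boyd, S., El Ghaoui, L., Feron, E., Balakrishnan, V. *Linear Matrix Inequalities in System and Control Theory*. SIAM, 1994.
- Chen, M., Li, X., Zhao, T. On generalization bounds of a family of recurrent neural networks. *AISTATS*, 2020.
- Combes, J.-M., Thomas, L. Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Comm. Math. Phys.*, 1973.
- Daniely, A., Granot, E. Generalization bounds for neural networks via approximate description length. *NeurIPS*, 2019.
- Fathollah Pour, A., Ashtiani, H. On the role of noise in the sample complexity of learning recurrent neural networks: exponential gaps for long sequences. arXiv:2305.18423, 2023.
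- Golowich, N., Rakhlin, A., Shamir, O. Size-independent sample complexity of neural networks. *COLT*, 2018.
- Gonon, L., Grigoryeva, L., Ortega, J.-P. Risk bounds for reservoir computing. *JMLR*, 2020.
- Jaeger, H. The "echo state" approach to analysing and training recurrent neural networks. GMD Report 148, 2001.
- Koiran, P., Sontag, E. Vapnik–Chervonenkis dimension of recurrent neural networks. *Discrete Appl. Math.*, 1998.
- Magen, R., Shamir, O. Initialization-dependent sample complexity of linear predictors and neural networks. *NeurIPS*, 2023.
- Miller, J., Hardt, M. Stable recurrent models. *ICLR*, 2019.
- Shalev-Shwartz, S., Ben-David, S. *Understanding Machine Learning*. Cambridge University Press, 2014.
- Szegedy, M. Quantum speed-up of Markov chain based algorithms. *FOCS*, 2004.
- Szyld, D. The many proofs of an identity on the norm of oblique projections. *Numer. Algorithms*, 2006.
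- Tu, Z., He, F., Tao, D. Understanding generalization in recurrent neural networks. *ICLR*, 2020.
- Vardi, G., Shamir, O., Srebro, N. The sample complexity of one-hidden-layer neural networks. *NeurIPS*, 2022.
- Zhang, J., Lei, Q., Dhillon, I. Stabilizing gradients for deep neural networks via efficient SVD parameterization. *ICML*, 2018.
- Zhang, T. Covering number bounds of certain regularized linear function classes. *JMLR*, 2002.
- A sample complexity bound for deep neural networks with Frobenius and operator norm constraints. arXiv:2612.08890, 2026.

## Appendix A. Rademacher complexity and matrix inequalities

The first two facts are in Chapter 26 of Shalev-Shwartz & Ben-David (2014).

**Generalization.** Suppose the loss is 1-Lipschitz in the prediction and bounded by $M$, and the Rademacher complexity of the class is at most $\mathfrak R$ on every sample. Then $\sup_f(\mathcal L(f)-\mathcal L_{emp}(f))$ has expectation at most $2\mathfrak R$. With probability at least $1-\delta$, it is at most $2\mathfrak R+M\sqrt{2\log(2/\delta)/N}$.

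**Massart's lemma.** A finite set $Y\subset[-M,M]^N$ has Rademacher complexity at most $M\sqrt{2\log|Y|/N}$.

**Löwner–Heinz inequality** (Bhatia, 1997, Chapter V). If $0\preceq X\preceq Y$ and $0<t\le1$, then $X^t\preceq Y^t$.

**Three lines theorem.** Let $F$ be an entire matrix-valued function that is bounded on the strip $0\le\operatorname{Re}\zeta\le\frac12$. If $\|F\|\le1$ on the left edge and $\|F\|\le e^b$ on the right edge, then $\|F(t)\|\le e^{2bt}$ for $0\le t\le\frac12$.

The next lemma is classical; see Szyld (2006) for the norms of $\Pi$ and $I-\Pi$.

**Lemma A.1.** *Let $\Pi^2=\Pi$ and $\Pi\ne0,I$. There is $\gamma\ge0$ such that*
$$\|\Pi\|=\|I-\Pi\|=\cosh\gamma,\qquad\|I-2\Pi\|=e^\gamma.$$

*Proof.* Let $c=\tanh\gamma<1$ be the largest inner product between a unit vector in the range of $\Pi$ and a unit vector in its kernel. For $y$ in the range and $w$ in the kernel, $|\langle y,w\rangle|\le c\|y\|\|w\|$. Hence
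$$\|y+w\|^2\ge(1-c^2)\|y\|^2,\qquad\|y-w\|^2\le\frac{1+c}{1-c}\|y+w\|^2 .$$
Let $(y_0,w_0)$ be a pair of unit vectors attaining $c$. Equality holds in the first inequality for $(y_0,-cw_0)$, and in the second for $(y_0,-w_0)$. This gives $\|\Pi\|$ and $\|I-2\Pi\|$. Exchanging the range and the kernel gives $\|I-\Pi\|$. ∎

## Appendix B. Proofs

### Proof of Lemma 5.2

Since $|f|\le S$, we may assume $N\ge H$. Fix inputs $x^1,\dots,x^N$. Put $k=\lceil\log N/(1-\rho)\rceil$, so that $\rho^k\le1/N$. Prepending zero inputs does not change any output, so we may assume $T\ge k$.

Let $r(z)=z-\tanh z$. Then $r(0)=0$ and $0\le r'(z)\le\min\{1,z^2\}$. We use two consequences. First, if the real number $\tilde z$ lies between $0$ and $z$, then
$$|r(\tilde z)|\le|z|,\qquad|z-r(\tilde z)|\le|z|,\qquad|r(z)-r(\tilde z)|\le z^2\min\{1,|z-\tilde z|\}. \tag{3}$$
Second, for vectors $z,z'$ of norm at most $S$,
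$$\tanh z-\tanh z'=D(z-z')\quad\text{for some }D\in\mathcal G. \tag{4}$$
Indeed, take $e_j=\int_0^1r'(tz_j+(1-t)z'_j)\,dt$ in Definition 5.1. These numbers lie in $[0,1]$ and sum to at most $S^2$.

**Step 1: a perturbed trajectory.** Fix a network and $\tau\in[1/N,1]$. For $T-k<t\le T$, call the pair $(t,j)$ *relevant* if $u_{T-t,j}>\tau$. For a relevant pair, let $\delta_{t,j}$ be the integer power of two with
$$\frac{\tau}{4u_{T-t,j}}<\delta_{t,j}\le\frac{\tau}{2u_{T-t,j}} .$$
On each sample point, consider the recursion
$$\hat h_{T-k}=0,\qquad\hat z_t=W\hat h_{t-1}+Ux_t,\qquad\hat h_t=\hat z_t-r(\tilde z_t).$$
Step 2 will choose the vectors $\tilde z_t$ with the following properties:

- if $(t,j)$ is not relevant, then $\tilde z_{t,j}=0$;
- otherwise $\tilde z_{t,j}$ lies between $0$ and $\hat z_{t,j}$, at distance at most $2\delta_{t,j}$ from $\hat z_{t,j}$.

By (3) and induction, the vectors $\hat z_t$, $\hat h_t$ and $r(\tilde z_t)$ have norm at most $S$. Put $\xi_t=r(\hat z_t)-r(\tilde z_t)$, so that $\hat h_t=\tanh\hat z_t+\xi_t$. In both of the cases above, (3) gives
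$$u_{T-t,j}|\xi_{t,j}|\le\tau\hat z_{t,j}^2 .$$

By (4), $\hat h_t-h_t=D_tW(\hat h_{t-1}-h_{t-1})+\xi_t$ for some $D_t\in\mathcal G$. Let $a_0=v$ and $a_{s+1}=W^\top D_{T-s}a_s$. Then $a_s\in\mathcal A_s$, $\|a_k\|\le\rho^k$, and
$$\langle v,\hat h_T-h_T\rangle=\sum_{s=0}^{k-1}\langle a_s,\xi_{T-s}\rangle-\langle a_k,h_{T-k}\rangle .$$
Therefore
$$|\langle v,\hat h_T\rangle-f(x)|\le kS^2\tau+S/N. \tag{5}$$

**Step 2: encoding the trajectory.** We choose the $\tilde z_t$ in order of time, and describe them to a decoder that knows the sample but not the network. Unrolling the recursion gives
$$\hat z_t=\sum_{t'=T-k+1}^{t}W^{t-t'}Ux_{t'}-\sum_{t'=T-k+1}^{t-1}W^{t-t'}r(\tilde z_{t'}). \tag{6}$$
For sample point $i$, let the vector $\phi^i$ list the last $k$ inputs, followed by the numbers $r(\tilde z^i_{t',j})$ for all relevant pairs with $t'<t$. These are listed in the order in which they were encoded. By induction, the decoder knows $\phi^i$. It needs neither the width nor the indices $j$.

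We have $\|\phi^i\|^2\le2kS^2$. By (6), for each $j$ there is a vector $w$, the same for all $i$, with $\hat z^i_{t,j}=\langle w,\phi^i\rangle$. This vector has at most $2k$ blocks, each of norm at most 1, so $\|w\|^2\le2k$.

Let $(t,j)$ be relevant and put $\delta=\delta_{t,j}$. Start from $\hat w=0$. While some $i$ has $|\langle w-\hat w,\phi^i\rangle|>\delta$, add $\pm\delta\phi^i/(2kS^2)$ to $\hat w$, using the sign of that inner product. Each update decreases $\|w-\hat w\|^2$ by at least $\delta^2/(2kS^2)$. Hence there are at most $4k^2S^2/\delta^2$ updates.

At the end, $\zeta^i=\langle\hat w,\phi^i\rangle$ is within $\delta$ of $\hat z^i_{t,j}$ for all $i$. Set
$$\tilde z^i_{t,j}=\operatorname{sign}(\zeta^i)\max\{|\zeta^i|-\delta,0\}.$$
This choice has the properties required in Step 1. The decoder can compute it from $\delta$ and the list of updates.

After time $T$, append the relevant entries of $r(\tilde z_T)$ to $\phi^i$. The output $\langle v,\hat h_T\rangle$ is then linear in $\phi^i$, with the same norm bounds. We encode it by the same updates, with a power of two $\delta\in(\tau/4,\tau/2]$, as if it had influence 1. By (5), the decoded output differs from $f(x^i)$ by at most $3kS^2\tau$ for every $i$.

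The description is a word over $2N+3$ symbols. There are $2N$ symbols for updates, one for writing $\log_2(1/\delta)$ in unary, and two for marking the end of a neuron and the end of a time step. An encoded quantity of influence $u\ge\tau$ takes at most
$$5k^2S^2/\delta^2\le80k^2S^2(u/\tau)^2\le80k^2S^2(u/\tau)^p$$
symbols. So the word has length at most
$$k+80k^2S^2(kH+1)\tau^{-p}\le161k^3S^2H\tau^{-p}.$$
Thus, on the sample, the class has a cover $Y_\tau$ in the supremum norm, of radius $3kS^2\tau$, with
$$\log|Y_\tau|\le161k^3S^2H\tau^{-p}\log(2N+4).$$

**Step 3: chaining.** Let $n_*$ be the largest integer with $2^{n_*}\le(N/H)^{1/p}$. For $0\le n\le n_*$, let $f_n\in Y_{2^{-n}}$ approximate $f$, and let $f_{-1}=0$. The difference $f_n-f_{n-1}$ has supremum norm at most $9kS^22^{-n}$. It ranges over a set of log-cardinality at most $Ck^3S^2H2^{np}\log N$. By Massart's lemma, level $n$ contributes at most
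$$Ck^{5/2}S^3\sqrt{\log N}\;2^{n(p/2-1)}\sqrt{H/N}\ \le\ Ck^{5/2}S^3\sqrt{\log N}\,(H/N)^{1/p}.$$
There are at most $C\log N$ levels. The remainder $f-f_{n_*}$ contributes at most $6kS^2(H/N)^{1/p}$. Substituting the values of $k$ and $S$ completes the proof. ∎

### Proof of Lemma 5.4

Let $\mathcal A\subseteq A\mathbb B$.

**Part 1.** We have $\sup_{a\in\mathcal A}|a_j|^2\le(AA^\top)_{jj}$. The spectral theorem and Jensen's inequality give $((AA^\top)_{jj})^{p/2}\le((AA^\top)^{p/2})_{jj}$. The right sides sum to $\|A\|_{S_p}^p$.

**Part 2.** We have $W^\top\mathcal A\subseteq W^\top A\mathbb B$ and $\|W^\top A\|_{S_p}\le\|W\|\|A\|_{S_p}$.

**Part 3.** For $\varepsilon>0$, let $M_0=(AA^\top)^{p/2}+\varepsilon I$. Let $\Gamma$ be the diagonal part of $M_0$, and put
$$M=M_0+\theta\Gamma .$$
By the Löwner–Heinz inequality, $AA^\top\preceq M^{2/p}$. Comparing support functions gives $A\mathbb B\subseteq M^{1/p}\mathbb B$. Also,
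$$\|M^{1/p}\|_{S_p}^p=\operatorname{tr}M=(1+\theta)\big(\|A\|_{S_p}^p+\varepsilon d\big).$$
It suffices to prove
$$\|M^{-1/p}DM^{1/p}\|\le\cosh(2b/p)\qquad\text{for all }D\in\mathcal G. \tag{7}$$
Indeed, (7) places every $Da$ in $\cosh(2b/p)M^{1/p}\mathbb B$, and we can then let $\varepsilon\to0$.

Since $K$ is an integer, the extreme points of $\mathcal G$ are the matrices $I-\Pi$, where $\Pi$ is the coordinate projection onto a set $J$ with $|J|\le K$. By convexity it is enough to prove (7) for these. The cases $\Pi=0$ and $\Pi=I$ are trivial, so we exclude them.

Since $M_0\succeq0$, the Cauchy–Schwarz inequality gives, for every $x$,
$$x^\top\Pi M_0\Pi x\le\Big(\sum_{j\in J}|x_j|\sqrt{\Gamma_{jj}}\Big)^2\le K\,x^\top\Gamma x .$$
Hence $\Pi M\Pi\preceq(K+\theta)\Gamma\preceq(1+K/\theta)M$, which means that
$$\|M^{-1/2}\Pi M^{1/2}\|\le\cosh b.$$

Define $F(\zeta)=M^{-\zeta}(I-2\Pi)M^{\zeta}$. Lemma A.1, applied to the idempotent $M^{-1/2}\Pi M^{1/2}$, gives $\|F(1/2)\|\le e^b$. Clearly $\|F(0)\|=1$. Imaginary powers of $M$ are unitary, so $\|F(\zeta)\|$ depends only on $\operatorname{Re}\zeta$. The three lines theorem now yields
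$$\|F(1/p)\|\le e^{2b/p}.$$
A second application of Lemma A.1, to the idempotent $M^{-1/p}\Pi M^{1/p}$, gives (7). ∎

### Proof of Lemma 5.6

**One selector.** For $1\le i\le m$ and $\xi\in\mathbb R$, define
$$\Delta_0=\xi e_i,\qquad\Delta_t=\tanh(g^i_t+\rho B_{t-1}\Delta_{t-1})-\tanh g^i_t,\qquad\psi_i(\xi)=B_\ell\Delta_\ell. \tag{8}$$
The function $\psi_i$ is smooth and satisfies $|\psi_i(\xi)|\le\rho|\xi|$. By Definition 5.5, $\psi_i'(0)\ge G$. So there is $M\ge1$ such that
$$\psi_i(\xi)/\xi\ge G(1-M|\xi|)\qquad\text{for all $i$ and }0<|\xi|\le1.$$
Let $\xi_*=(1-\rho)/(2M)$. For $\xi=\pm\xi_*$ and any indices $i_1,\dots,i_L$, it follows that
$$\frac{\psi_{i_L}\circ\dots\circ\psi_{i_1}(\xi)}{\xi}\ \ge\ G^L\prod_{j=0}^{L-1}(1-M\rho^j\xi_*)\ \ge\ \frac{G^L}2. \tag{9}$$

**The network.** Take a complete $m$-ary tree of height $L$. Put one neuron at each leaf; these neurons form layer 0. At each internal vertex put $\ell$ groups of neurons, where group $t$ has the dimension of $g^i_t$. Layer $(j-1)\ell+t$ consists of the $t$-th groups of all vertices at height $j$.

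The matrix $W$ maps each layer to the next one as follows, and it maps the last layer to zero.

- Within a vertex, group $t$ is mapped to group $t+1$ by $\rho B_t$.
- The first group of a vertex receives $\rho B_0$ times the vector of outputs of its $m$ children. The output of a leaf is its state. The output of an internal vertex is $B_\ell$ times its last group.

Each map between consecutive layers has norm at most $\rho$. These maps have mutually orthogonal domains and mutually orthogonal ranges, so $\|W\|\le\rho$.

Let $v$ equal $B_\ell^\top$ on the last group of the root, and zero elsewhere. Let the input dimension equal the width. For signs $\epsilon=(\epsilon_\omega)$ indexed by the leaves, let $U_\epsilon$ be diagonal, with entry $\epsilon_\omega$ at leaf $\omega$ and entry 1 outside layer 0. Denote the resulting network by $f_\epsilon\in\mathcal F$.

**The inputs.** Let $T=L\ell+1$ and fix a leaf $\omega$. Suppose that the path from $\omega$ enters its ancestor at height $j$ through child $i_j$. Put $\bar z_1=0$. Let $\bar z_{1+(j-1)\ell+t}$ equal $g_t^{i_j}$ on group $t$ of that ancestor, and zero elsewhere. Define
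$$x^\omega_1=\operatorname{artanh}(\xi_*)\,e_\omega,\qquad x^\omega_t=\bar z_t-W\tanh\bar z_{t-1}\quad(t\ge2).$$
These vectors have norm at most $R$ and do not depend on $\epsilon$. For $t\ge2$ they vanish on layer 0, so $U_\epsilon x_t^\omega=x_t^\omega$. Therefore $h_1=\epsilon_\omega\xi_*e_\omega$, and for $t\ge2$,
$$h_t-\tanh\bar z_t=\tanh\big(\bar z_t+W(h_{t-1}-\tanh\bar z_{t-1})\big)-\tanh\bar z_t .$$
By induction, this difference is supported on the current group of the path and follows (8). Hence
$$f_\epsilon(x^\omega)=\langle v,\tanh\bar z_T\rangle+\psi_{i_L}\circ\dots\circ\psi_{i_1}(\epsilon_\omega\xi_*).$$
This value depends on $\epsilon$ only through $\epsilon_\omega$. By (9), its two possible values differ by at least $\xi_*G^L$.

**The learning problem.** Let $L$ be minimal with $m^L\ge2N$. Draw $\epsilon$ uniformly at random. Let the inputs be uniform on $\{x^\omega\}$, with labels given by $f_\epsilon$. A test point is absent from the sample with probability at least $1/2$. In that case its sign is independent of the sample, so any prediction has expected error at least $\xi_*G^L/2$. Since $m^{L-1}<2N$, we obtain
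$$\mathcal E_N\ge\tfrac14\xi_*G^L\ge\tfrac14\xi_*G\,(2N)^{-\log(1/G)/\log m}.\qquad∎$$

### Proof of Lemma 5.7

**Switches.** Let $n$ be a power of two. Let $\chi_0,\dots,\chi_{n-1}$ be an orthonormal basis of $\mathbb R^n$ with entries $\pm n^{-1/2}$, where $\chi_0$ is positive. Such a basis is given by a Hadamard matrix.

For $i\ge1$ and $\lambda>0$, *switch $i$* is the vector $g$ that equals $\lambda$ where $\chi_i<0$, and zero elsewhere. With $\eta=\tanh'\lambda$, we have
$$\|g\|^2=\frac{n\lambda^2}2,\qquad D(g)=\frac{1+\eta}2I+\frac{1-\eta}2\operatorname{diag}(\sqrt n\,\chi_i). \tag{10}$$
The matrix $\operatorname{diag}(\sqrt n\,\chi_i)$ exchanges $\chi_0$ and $\chi_i$.

**Part (a).** Let $\lambda=\frac12\log(8\ell)$, so that $\eta\le4e^{-2\lambda}=1/(2\ell)$. Let $n$ be the largest power of two with $n\le4Q_\ell$. Then $n\ge4$ and $n-1\ge Q_\ell$. Put $\alpha=\sqrt q$ and $\beta=\sqrt{1-q}$. Since $q=(1+\tanh\kappa)/2$,
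$$\alpha^2+\beta^2=1,\qquad\alpha\beta=\rho/2,\qquad\beta/\alpha=e^{-\kappa}.$$

Take a complete $(n-1)$-ary tree with leaves at level $-\ell$ and root at level $\ell$. Give each internal vertex its own block of $n$ coordinates. For a vertex $\nu$, define two vectors:

- $\mathrm{own}(\nu)$ is $\chi_0$ in the block of $\nu$, or zero if $\nu$ is a leaf;
- $\mathrm{up}(\nu)$ is $\chi_i$ in the block of the parent of $\nu$ if $\nu$ is its $i$-th child, or zero if $\nu$ is the root.

The nonzero vectors among these are orthonormal. So the matrices defined by
$$Ve_\nu=\alpha\,\mathrm{up}(\nu)+\beta\,\mathrm{own}(\nu),\qquad V'e_\nu=\beta\,\mathrm{up}(\nu)+\alpha\,\mathrm{own}(\nu)$$
have norm at most 1.

Fix a vertex $o$ at level $s$. The inputs of the selector are its $(n-1)^s$ descendants at level 0. Let $B_0$ consist of the corresponding columns of $V$. Let $B_t=VV'^\top$ for $0<t<\ell$, and let $B_\ell=e_o^\top V'^\top$.

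For an input vertex $\nu_0$, choose a path $\nu_{-\ell},\dots,\nu_\ell$ from a leaf to the root through $\nu_0$. Then $\nu_s=o$. In the block of each $\nu_{j+1}$, let $g$ be the switch of its child $\nu_j$, and let $g$ vanish on all other blocks. We use this $g$ at all $\ell$ steps. It satisfies $\|g\|^2=\ell n\lambda^2\le R^2/4$.

Let $X=V'^\top D(g)V$. The sign matrices in (10) exchange $\mathrm{up}(\nu_j)$ and $\mathrm{own}(\nu_{j+1})$. Hence, for $|j|<\ell$,
$$Xe_{\nu_j}=\frac{1-\eta}2\,\alpha^2e_{\nu_{j+1}}+\frac{1+\eta}2\,2\alpha\beta\,e_{\nu_j}+\frac{1-\eta}2\,\beta^2e_{\nu_{j-1}} .$$
Only these $j$ are needed to compute $X^\ell e_{\nu_0}$. All coefficients are nonnegative, so replacing $1+\eta$ by $1-\eta$ gives a lower bound. The coefficient of $w^s$ in $(\alpha^2w+2\alpha\beta+\beta^2/w)^\ell$ is $\binom{2\ell}{\ell+s}\alpha^{\ell+s}\beta^{\ell-s}$. Therefore
$$\rho^\ell\langle e_o,X^\ell e_{\nu_0}\rangle\ge(1-\eta)^\ell(\alpha\beta)^\ell\binom{2\ell}{\ell+s}\alpha^{\ell+s}\beta^{\ell-s}=(1-\eta)^\ell P_{\ell,s}\,e^{-\kappa s}.$$
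The left side is the product in Definition 5.5, and $(1-\eta)^\ell\ge\frac12$.

**Part (b).** Take $n=4$ and $\lambda=1/3$, so that each switch has norm less than $1/2$. Add four further coordinates, on which the switches vanish, with basis $\chi'_0,\dots,\chi'_3$. Put $\omega=\pi/(2\ell)$. For $1\le t\le\ell$, define an isometry $V_t:\mathbb R^4\to\mathbb R^8$ by
$$V_te_0=\cos(t\omega)\chi_0+\sin(t\omega)\chi'_0,\qquad V_te_i=\sin(t\omega)\chi_i+\cos(t\omega)\chi'_i\quad(i=1,2,3).$$
Let $B_0$ consist of columns $1,2,3$ of $V_1$. Let $B_t=V_{t+1}V_t^\top$ for $0<t<\ell$, and let $B_\ell=e_0^\top V_\ell^\top$. For input $i$, use switch $i$ at every step, and call it $g$.

The plane spanned by $e_i$ and $e_0$ has the orthonormal bases
$$w_t=\cos(t\omega)e_i+\sin(t\omega)e_0,\qquad w_t^\perp=\sin(t\omega)e_i-\cos(t\omega)e_0.$$
By (10), the matrix $V_t^\top D(g)V_t$ fixes $w_t$. It multiplies $w_t^\perp$ by the universal constant $\mu=(1+\eta)/2<1$.

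Start from $w_0=e_i$, and write the vector after $t$ steps as $X_tw_t+Y_tw_t^\perp$. Then $(X_0,Y_0)=(1,0)$, $X_t^2+Y_t^2\le1$, and
$$X_t=X_{t-1}\cos\omega-Y_{t-1}\sin\omega,\qquad Y_t=\mu\,(X_{t-1}\sin\omega+Y_{t-1}\cos\omega).$$
The second equation gives $|Y_t|\le\omega/(1-\mu)$. The first then gives $X_t\ge X_{t-1}-2\omega^2/(1-\mu)$. Thus $X_\ell\ge1-C_0/\ell$, where $C_0=\pi^2/(2(1-\mu))$. Since $w_\ell=e_0$, the product in Definition 5.5 equals $\rho^\ell X_\ell$. ∎

### Proof of Theorem 5.8

**Upper bound.** Apply Lemma 5.4 with $p=p_+$ and $\theta=1-\rho$. Since $K\le2S^2$,
$$e^{2b}\le4(1+K/\theta)\le12R^2/(1-\rho)^3 .$$
Since $66/12>2e$, it follows that
$$p\kappa\ge2b+1+\log2.$$

Put $\varrho=\log(1/\rho)=\log\cosh\kappa$. We have $\theta\le\min\{1,\varrho\}$, and $\kappa\le\varrho+\log2$ by (2). Hence $\theta\kappa\le(1+\log2)\varrho$. The function $\log\cosh$ is convex and vanishes at 0, and $2b/p\le\kappa$. Therefore
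$$\log\big[(1+\theta)^{1/p}\cosh(2b/p)\big]\le\frac\theta p+\frac{2b}{p\kappa}\varrho\le\frac{1+\log2+2b}{p\kappa}\,\varrho\le\varrho .$$
Parts 2 and 3 of Lemma 5.4 now give $\operatorname{rad}_p(\mathcal A_{s+1})\le\operatorname{rad}_p(\mathcal A_s)$. Since $\operatorname{rad}_p(\{v\})\le1$, part 1 gives $\sum_ju_{s,j}^p\le1$ for every $s$ and every network in $\mathcal F$.

Lemma 5.2 with $H=1$ gives the bound on $\mathfrak R_N$. The loss is bounded by $2S$, so Appendix A gives the PAC bound. Applied to approximate empirical risk minimizers, it also gives $\mathcal E_N\le2\mathfrak R_N$.

**Lower bound.** We treat the four terms of $p_-$ in turn.

*First term.* This is the usual two-point argument. Use the single input $x_1=1$, and put $y_0=\tanh1$. The outputs of $\mathcal F$ on this input include $\pm y_0$. Let the label be $y_0$ with probability $\frac12\pm\frac1{8\sqrt N}$, and $-y_0$ otherwise. By Pinsker's inequality, the two laws of the sample are at total variation distance at most $1/2$. For any prediction, the two excess losses sum to at least $y_0/(2\sqrt N)$. Hence $\mathcal E_N\ge y_0/(8\sqrt N)$.

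For the next two terms, note that if $Q_\ell>1$, then Lemmas 5.6 and 5.7(a) give $\mathcal E_N\ge cN^{-1/p}$ with
$$p=\frac{s\log Q_\ell}{\kappa s+\log(2/P_{\ell,s})}. \tag{11}$$

*Second term.* We may assume $R^2>(10\Lambda)^4$. Let $\ell=\lceil25\Lambda^2\rceil\le26\Lambda^2$. Since $\ell\ge25$, we have $\log(8\ell)\le1.1\sqrt\ell$. Hence
$$Q_\ell\ge\frac{R^2}{5\ell^2}\ge\frac{eR^2}{(10\Lambda)^4}>e .$$
Choose $s$ so that $\ell+s=\lfloor(2\ell+1)q\rfloor$. This is a mode of the binomial distribution with parameters $2\ell$ and $q$, so $P_{\ell,s}\ge1/(2\ell+1)$. Moreover,
$$\ell\ge s\ge\ell\sqrt{1-\rho^2}-1\ge\tfrac12\ell\sqrt{1-\rho}\ge1 .$$
Together with (2), this gives
$$\kappa s\ge\tfrac12\ell(1-\rho)\ge\tfrac52\sqrt\ell\,\log(eR)\ge\log(2/P_{\ell,s})\cdot\log Q_\ell .$$
The last step uses $\log(2/P_{\ell,s})\le1.1\sqrt\ell$ and $\log Q_\ell\le2\log R$. So the exponent in (11) is at least
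$$\frac{\log Q_\ell}{\kappa\,(1+1/\log Q_\ell)}\ge\frac{\log Q_\ell-1}\kappa\ge\frac{2\log R-4\log(10\Lambda)}\kappa .$$

*Third term.* We may assume $R^2>18$. Take $\ell=s=1$ in (11), and use $Q_1\ge R^2/18$, $P_{1,1}=q^2\ge1/4$ and $\kappa\le\log(2/\rho)$.

*Fourth term.* If $c_0\le1$ and $\rho<1/2$, this term is at most 2. For $\rho\ge1/2$, use Lemma 5.7(b) with $\ell=\lceil2C_0/\sqrt{1-\rho}\,\rceil$. The gain satisfies
$$\log(1/G)\le2\ell(1-\rho)+2C_0/\ell\le C\sqrt{1-\rho}.$$
Lemma 5.6 with $m=3$ completes the proof. ∎

### Proof of Corollary 5.9

Theorem 5.8 gives $p_-\le p_*\le p_+$.

If $\rho R\le1/6$, then $\rho\le1/6$ and $e^\kappa=(1+\sqrt{1-\rho^2})/\rho\ge11R$. Hence $e^{2\kappa}\ge66R^2/(1-\rho)^3$, so $p_+=2$. If $\rho R\ge70$, then $R^2/18>(16/\rho)^2$, so the third term of $p_-$ exceeds 2. This proves part 1.

For $\rho$ bounded away from 1, the second terms of $p_-$ and $p_+$ both equal $(2\log R+O(\log\log R))/\kappa$. This proves part 2.

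Finally, (2) gives
$$\frac{c_0}{\sqrt{1-\rho}}\le p_*\le\frac{C\log\big(eR/(1-\rho)\big)}{\sqrt{1-\rho}},$$
which proves part 3. ∎
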